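# When Is a Linear Attack on Remote State Estimation Optimal for Its Information Pattern?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study attacks on the innovations of a Kalman filter for a stable linear Gaussian plant, under a bound $\epsilon$ on the Kullback–Leibler divergence rate. Liu, Ni, Xie and Johansson optimized the linear attack that combines the current innovation with the last transmitted value. We ask how much a nonlinear, randomized or time-varying attack can gain from the same information, or more generally from the last $L$ transmitted values. For every vector plant, the gain over linear attacks is zero when $\epsilon$ is below a positive level independent of $L$. For a scalar plant with pole $A$, it is zero for all $\epsilon$ if $|A|^{L+1/2}\le 1/2$, and it becomes unbounded as $|A|^{L+1/2}\to1$. For $L=1$, the attack of Liu et al. is optimal at every $\epsilon$ if $|A|\le0.654$, and suboptimal at large $\epsilon$ if $|A|\ge0.7$. For every scalar plant and all $L$ and $\epsilon$, a linear attack with a deterministic offset attains at least $35/36$ of the largest excess error achievable with this information.

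## 1. Introduction

Cyber-physical systems often send sensor data to an estimator over a network that an adversary can tamper with. A defender therefore needs to know the largest error that a stealthy adversary with given resources can cause. The best attack in a parametric family does not answer this question, because the adversary need not stay in the family.

Bai and Gupta (2014) and Bai et al. (2017a,b) measured stealthiness by the Kullback–Leibler (KL) divergence rate and derived performance bounds. Kung et al. (2017) and Fang and Zhu (2020) studied related tradeoffs for input attacks. These bounds do not exploit a limit on the attacker's memory. Guo et al. (2017, 2018) optimized memoryless linear attacks on the innovation, and Shang and Chen (2021) studied linear attacks that use stored innovations.

The closest work is Liu et al. (2020). They introduced the recursion $\tilde z_k=T\tilde z_{k-1}+Sz_k$, optimized it for scalar plants, and interpreted the result as a tradeoff between available information and attack performance. Liu et al. (2022) added strictly stealthy attacks on vector plants, still within the linear first-order class. These results leave open whether the limit belongs to the *information* $(\tilde z_{k-1},z_k)$ or only to the linear formula.

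The usual maximum-entropy argument does not settle this. A Gaussian process with the covariance of a nonlinear Markov chain is in general not Markov, so the attacker cannot generate it. Moreover, the transmitted value is both an action and a message to the attacker's next step, and its low-order digits can store a summary of the past. Such a double role makes linear strategies suboptimal in the example of Witsenhausen (1968). A related difficulty arises in structured variational inference, where Sheng et al. (2025) prove Gaussian optimality for star graphs and leave more general graphs to future work.

This paper makes three contributions, all for stable plants and for attackers who remember only their last $L$ transmissions.

1. We prove a finite-horizon converse that covers all such attacks. It shows that, for any vector plant, a linear attack is exactly optimal on an interval $0\le\epsilon\le\epsilon_0$ that does not depend on $L$ (Theorem 1).
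2. For scalar plants, we prove exact optimality at every $\epsilon$ when $L+\frac12$ is at least the half-life of the plant. Without this condition, a linear attack with an offset is within a factor $35/36$ of optimal (Theorem 2).
3. We show that the half-life condition is sharp up to a factor of four, and that for slow scalar plants linear attacks lose an unbounded factor (Theorem 3).

The converse compares the transmitted sequence with a Markov density, as in the proof of Burg's theorem by Choi and Cover (1984). It also uses the forward and backward models of stochastic realization theory (Lindquist and Picci, 2015). The new step is to correct the backward model by a conditional expectation computed from the attack itself.

*Notations:* We write $x_i^j=(x_i,\dots,x_j)$, and logarithms are natural. $\mathcal W$ is the Banach algebra of series $F(q)=\sum_{j\in\mathbb Z}F_jq^j$ with real $m\times m$ coefficients and norm $\sum_j\|F_j\|$. A series acts on sequences by $(Fx)_k=\sum_jF_jx_{k-j}$, and its adjoint is $F^*=\sum_jF_j^Tq^{-j}$. The symbol $\int$ denotes the mean over $|q|=1$, and inequalities between series are meant on that circle. For scalar series, $|F|^2=F^*F$. For random sequences, $\langle x,x'\rangle=\sum_{k\in\mathbb Z}E[x_k^Tx'_k]$ and $\|x\|^2=\langle x,x\rangle$.

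## 2. Problem Formulation

### 2.1 System Model

The plant is
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,$$
with $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^m$. The noises are independent, white and Gaussian, with covariances $Q\succeq0$ and $R\succ0$. The sensor runs a Kalman filter in steady state, with prior error covariance $P$ and gain $K$. It sends the innovations $z_k=y_k-C\hat x_{k|k-1}$, which are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma=CPC^T+R$.

**Assumption 1.** The spectral radius of $A$ is less than one, and $AK\ne0$.

This assumption is in force throughout. If $AK=0$, no attack affects the prior estimate.

### 2.2 Attack Model

Fix $L\ge1$. A *window-$L$ attack* transmits
$$\tilde z_k=g_k(\tilde z_{k-L}^{k-1},z_k,\xi_k),\qquad k\ge1,\tag{1}$$
with $\tilde z_k=0$ for $k\le0$. The maps $g_k$ are arbitrary measurable functions. The seeds $\xi_k$ are independent of each other and of the plant. The attack is *linear* if
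$$\tilde z_k=T_1\tilde z_{k-1}+\dots+T_L\tilde z_{k-L}+Sz_k.\tag{2}$$
Liu et al. (2020) consider (2) with $L=1$. The remote estimator computes $\hat{\tilde x}_{k+1|k}=A\hat{\tilde x}_{k|k-1}+AK\tilde z_k$, starting from $\hat{\tilde x}_{1|0}=\hat x_{1|0}$.

### 2.3 Stealthiness Metric

Let $D_N=D(\tilde z_1^N\|z_1^N)$ be the KL divergence between the attacked and nominal sequences.

**Definition 1.** An attack is *$\epsilon$-stealthy* if $\limsup_{N\to\infty}D_N/N\le\epsilon$.

Following Bai et al. (2017a), Liu et al. (2020) reach this constraint from a hypothesis test and then optimize under it. Here it is the definition.

### 2.4 Performance Degradation Metric

Put $\tilde e_k=\hat x_{k|k-1}-\hat{\tilde x}_{k|k-1}$ and define the *excess error*
$$J=\limsup_{N\to\infty}\frac1N\sum_{k=1}^NE|\tilde e_{k+1}|^2 .$$
The nominal error $x_k-\hat x_{k|k-1}$ is centered and independent of $\tilde e_k$. The ratio of attacked to nominal mean square error is therefore $\eta=1+J/\operatorname{tr}P$.

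### 2.5 Problems of Interest

Let $V_L(\epsilon)$ be the supremum of $J$ over $\epsilon$-stealthy attacks (1), and let $V_L^{\rm lin}(\epsilon)$ be the supremum over those of the form (2). We ask when these values agree, and which attack should replace (2) when they do not.

## 3. Preliminary Results

Set $u_k=-\Sigma^{-1/2}z_k$ and $r_k=\Sigma^{-1/2}\tilde z_k$ for $k\ge1$, and set both to zero for $k\le0$. Then
$$\tilde e_{k+1}=-\big(G(u+r)\big)_k,\qquad G(q)=(I-qA)^{-1}AK\Sigma^{1/2}.$$
Put $W=G^*G$. Let $\mathcal B_L$ be the set of real matrix polynomials $B(q)$ of degree at most $L$ with $\det B\ne0$ on $|q|\le1$.

**Lemma 1.** The linear attacks with finite KL rate are exactly the recursions $Br=u$ with $B\in\mathcal B_L$. With $H=B^{-1}$, their excess error $J(B)$ and KL rate $\delta(B)$ satisfy
$$J(B)=\int\operatorname{tr}\,(I+H)^*W(I+H),\qquad 2\delta(B)=\int\operatorname{tr}H^*H-m+2\log|\det B_0| .$$

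*Proof.* A singular $S$ gives $D_N=\infty$. Otherwise (2) reads $Br=u$ with $B_0$ invertible, and
$$2D_N=\sum_{k=1}^NE|r_k|^2-Nm+2N\log|\det B_0|.$$
The rate is finite exactly when the Taylor coefficients of $H$ are square summable. Since $H$ is rational, this means $B\in\mathcal B_L$. Parseval's identity gives the formulas. ∎

We write $\Phi_\lambda(B)=J(B)-2\lambda\delta(B)$.

**Scalar conventions.** Let $m=n=1$ and $a=|A|\in(0,1)$. Multiplying $u_k$ and $r_k$ by $(\operatorname{sgn}A)^k$ preserves both attack classes and reduces the problem to $A=a$. For scalar plants we measure $J$ in units of $A^2K^2\Sigma/(1-A^2)$. Then
$$W=\frac{1-a^2}{|U|^2},\qquad U(q)=1-aq,\qquad \lambda_*:=\max W=W(1)=\frac{1+a}{1-a}.$$
This $W$ is the Poisson kernel, so $\int WF=F(a)$ for $F$ analytic on the closed disc. Hence
$$\Phi_\lambda(B)=1+\lambda+\frac2{B(a)}-\int\frac{\lambda-W}{|B|^2}-2\lambda\log|B_0|.\tag{3}$$
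If $B_0<0$, replacing $B$ by $-B$ increases $J$ and preserves $\delta$. We may therefore restrict to $B_0>0$.

We use the classical Szegő–Levinson parametrization (Simon, 2005, Chapter 1). The recursion
$$B^{(0)}=\frac1\sigma,\qquad B^{(j)}=\frac{B^{(j-1)}-\kappa_jq^jB^{(j-1)*}}{\sqrt{1-\kappa_j^2}},\qquad B=B^{(L)},\tag{4}$$
maps $(\sigma,\kappa_1,\dots,\kappa_L)\in(0,\infty)\times(-1,1)^L$ homeomorphically onto $\{B\in\mathcal B_L:B_0>0\}$, and $\sigma^2=\int|B|^{-2}$. It follows that
$$2\delta(B)=\sigma^2-1-\log\sigma^2-\sum_{j=1}^L\log(1-\kappa_j^2).\tag{5}$$
In particular, the sublevel sets of $\delta$ are compact.

A scalar attack is *affine* if it is (2) with an added term $(\operatorname{sgn}A)^kc$, where $c$ is a constant. Bias injection is a standard attack (Teixeira et al., 2015; Dong and Teixeira, 2026). Here it has the following effect.

**Lemma 2.** For a scalar plant, $B\in\mathcal B_L$ and $\epsilon\ge\delta(B)$, some $\epsilon$-stealthy affine attack has excess error $J(B)+2\lambda_*(\epsilon-\delta(B))$.

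*Proof.* The offset leaves all covariances unchanged and makes $Er_k$ converge to any chosen value $\bar r$. This adds $\bar r^2/2$ to the KL rate and $W(1)\bar r^2$ to $J$. ∎

## 4. Main Results

### 4.1 A Converse for All Window-$L$ Attacks

**Definition 2.** Let $\lambda>0$. A polynomial $B\in\mathcal B_L$ is *$\lambda$-certified* if there are $\bar B,M,\Xi\in\mathcal W$ such that $\bar B$ contains only the powers $q^{-L},\dots,q^0$, $M$ contains only nonpositive powers, $\Xi=\Xi^*$, and:

- **(C1)** $\bar B^*\bar B=B^*B$ and $|\det\bar B_0|=|\det B_0|$;
- **(C2)** $W-\Xi B$ contains only positive powers of $q$;
- **(C3)** $\lambda I-W=B^*(\lambda I+\Xi)B-\lambda(Y+Y^*)$, where $Y=q^{-L-1}\bar B^*MB$;
- **(C4)** $\Delta:=\Xi-\lambda M^*M\succeq0$.

**Lemma 3.** Let $B$ be $\lambda$-certified. Take any window-$L$ attack and any $N$ with $D_N<\infty$, and set $u_k=r_k=0$ outside $1\le k\le N$. Then
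$$\sum_{k=1}^NE|\tilde e_{k+1}|^2+\langle Br-u,\Delta(Br-u)\rangle\le N\Phi_\lambda(B)+2\lambda D_N.\tag{6}$$
Consequently,
$$V_L(\epsilon)\le J(B)+2\lambda(\epsilon-\delta(B))\qquad\text{for all }\epsilon\ge0,\tag{7}$$
so $B$ attains $V_L(\delta(B))$. If $\Delta\succ0$, then $B$ is the unique maximizer of $\Phi_\lambda$ on $\mathcal B_L$.

*Proof.* Finite divergence from a Gaussian law implies $\|r\|<\infty$. Let $\mathcal F_k$ be generated by $(u_j,\xi_j)_{j\le k}$, and put
$$f=Br,\qquad \gamma_k=E\big[(Mf)_{k+L+1}\mid\mathcal F_{k+L}\big].$$
The variable $(Mf)_{k+L+1}$ is a linear combination of the $r_j$ with $j\ge k+1$. By (1), these are functions of $r_{k+1}^{k+L}$ and of variables independent of $\mathcal F_{k+L}$. Thus $\gamma_k$ is a measurable function of $r_{k+1}^{k+L}$ alone. This is the only use of the memory restriction.

*Step 1: entropy, backward in time.* The vector $b_k=(\bar Br)_k-\gamma_k$ equals $\bar B_0r_k$ plus a function of later values of $r$. Let $\varphi$ be the standard Gaussian density. Integrating first over $r_1$, then over $r_2$, and so on, shows that
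$$|\det\bar B_0|^N\prod_{k=1}^N\varphi(b_k)$$
is a probability density in $r_1^N$. The divergence of the law of $r_1^N$ from this density is nonnegative. With (C1), this gives
$$\|\bar Br-\gamma\|^2\ge\sum_{k=1}^NE|b_k|^2\ge\|r\|^2+2N\log|\det B_0|-2D_N.\tag{8}$$

*Step 2: causality.* The variable $(Mu)_{k+L+1}$ has zero mean given $\mathcal F_{k+L}$. Conditional expectation is a contraction, so
$$\|\gamma\|^2\le\|M(f-u)\|^2.\tag{9}$$
Since $u_k$ is centered and independent of earlier values of $r$, (C2) gives $\langle u,\Xi f\rangle=\langle u,Wr\rangle$. Hence
$$\langle f,\Xi f\rangle=\langle f-u,\Xi(f-u)\rangle+2\langle u,Wr\rangle-N\operatorname{tr}\Xi_0.\tag{10}$$

*Step 3: completing the square.* The vector $(\bar Br)_k$ is $\mathcal F_{k+L}$-measurable, so $\langle r,Yr\rangle=\langle\bar Br,\gamma\rangle$. By (C1) and (C3),
$$\lambda\|r\|^2-\langle r,Wr\rangle=\lambda\|\bar Br-\gamma\|^2-\lambda\|\gamma\|^2+\langle f,\Xi f\rangle .$$
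Insert (8)–(10) and use $\langle u,Wu\rangle=N\operatorname{tr}W_0$ to obtain
$$\|G(u+r)\|^2+\langle f-u,\Delta(f-u)\rangle\le N\big[\operatorname{tr}W_0+\operatorname{tr}\Xi_0-2\lambda\log|\det B_0|\big]+2\lambda D_N .$$
The first term is at least $\sum_{k=1}^NE|\tilde e_{k+1}|^2$.

*Step 4: the constant.* The series $H^*YH=q^{-L-1}H^*\bar B^*M$ has only negative powers. Hence (C3) gives $\int\operatorname{tr}H^*(\lambda I-W)H=\lambda m+\operatorname{tr}\Xi_0$. Also, (C2) gives $\int WH=\Xi_0$. By Lemma 1, the bracket above equals $\Phi_\lambda(B)$. This proves (6), and (7) follows.

Finally, suppose $\Delta\succeq cI$ with $c>0$. Apply (6) to a linear attack $B'\in\mathcal B_L$, divide by $N$ and let $N\to\infty$. This gives
$$\Phi_\lambda(B')+c\int\|B(B')^{-1}-I\|_{\rm F}^2\le\Phi_\lambda(B),$$
which proves uniqueness. ∎

### 4.2 Vector Plants

**Theorem 1.** For every plant satisfying Assumption 1 there is $\epsilon_0>0$ such that, for all $L\ge1$ and $0\le\epsilon\le\epsilon_0$, a linear attack attains $V_L(\epsilon)$.

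*Proof.* After an orthogonal change of coordinates in $\mathbb R^m$, we have $AK\Sigma^{1/2}=[E_1\ \ 0]$ with $E_1$ of full column rank. Then $W=W'\oplus0$ with $W'\succ0$. A certificate for $W'$ extends to $W$ by taking $B=\bar B=I$ and $M=\Xi=0$ on the second block. We may therefore assume $W\succ0$.

Put $t=1/\lambda$. Let $X=(B,\bar B,M,\Xi)$ range over the closed subspace of $\mathcal W^4$ in which the powers of $q$ are restricted as in Definition 2, $\Xi=\Xi^*$, and $\bar B_0$ is symmetric. Let $[\cdot]_-$ retain the nonpositive powers, and define
$$\Psi(t,X)=\Big(B^*(I+t\Xi)B-Y-Y^*-I+tW,\ \ \bar B^*\bar B-B^*B,\ \ [\Xi B-W]_-\Big).$$
The three components lie, respectively, in the self-adjoint series, the self-adjoint series with powers in $[-L,L]$, and the series with nonpositive powers. We have $\Psi(0,X^0)=0$ at $X^0=(I,I,0,W)$. The derivative in $X$ at this point is
$$\mathcal D\dot X=\Big(\dot B+\dot B^*-q^{-L-1}\dot M-q^{L+1}\dot M^*,\ \ \dot{\bar B}+\dot{\bar B}^*-\dot B-\dot B^*,\ \ [\dot\Xi+W\dot B]_-\Big).$$

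For any prescribed value of $\mathcal D\dot X$, we can solve uniquely for $\dot X$ as follows.

1. The first component determines $\dot M$, the coefficients $\dot B_1,\dots,\dot B_L$, and the symmetric part of $\dot B_0$.
2. The second component then determines $\dot{\bar B}$.
3. Let $\Omega$ be the skew part of $\dot B_0$. The skew part of the constant coefficient of the third component is $\frac12(W_0\Omega+\Omega W_0)$ plus known terms. This determines $\Omega$, because $W_0\succ0$.
4. The rest of the third component determines $\dot\Xi$.

These steps use only truncations, shifts, adjoints, multiplication by $W$ and one fixed Lyapunov equation. So $\|\mathcal D^{-1}\|$ is bounded independently of $L$. The same is true of the first two derivatives of the polynomial map $\Psi$ on the unit ball around $(0,X^0)$.

The contraction principle, applied to $X\mapsto X-\mathcal D^{-1}\Psi(t,X)$, now gives a continuous solution $X(t)=X^0+O(t)$ of $\Psi=0$ for $0\le t\le t_0$. Here and below, $t_0>0$ and the implied constants do not depend on $L$.

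Decrease $t_0$ so that $B$ and $\bar B$ are at distance less than one from $I$. Then $\det B(q)$ and $\det\bar B(1/q)$ have no zeros in the closed disc, and Jensen's formula gives
$$\log|\det B_0|=\int\log|\det B|=\int\log|\det\bar B|=\log|\det\bar B_0|.$$
Moreover, $\Delta=\Xi-M^*M/t=W+O(t)\succ0$ for small $t_0$. So the solution $B^t$ is $(1/t)$-certified for $0<t\le t_0$.

The constant coefficient of the first equation gives $(B^t_0)^TB^t_0=I-2tW_0+O(t^2)$. Let $Z$ be the inverse of this matrix. Keeping only $H_0$ in Lemma 1,
$$2\delta(B^t)\ge\operatorname{tr}Z-m-\log\det Z=2t^2\operatorname{tr}W_0^2+O(t^3).$$
After decreasing $t_0$ once more, $\delta(B^{t_0})\ge\epsilon_0:=\frac12t_0^2\operatorname{tr}W_0^2$. By continuity, every $\epsilon\in(0,\epsilon_0]$ equals some $\delta(B^t)$, and Lemma 3 applies. Finally, $V_L(0)\le J(B^t)\to J(I)$ as $t\to0$, which settles $\epsilon=0$. ∎

**Remark 1.** At $\epsilon=0$ the optimal attack is $B=I$, that is, the known sign flip $\tilde z_k=-z_k$ (Guo et al., 2017; Bai et al., 2017a).

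### 4.3 Scalar Plants at Every Stealthiness Level

We now use the scalar conventions of Section 3. The relevant parameter is
$$\ell=\Big(L+\frac12\Big)\log\frac1{|A|}.$$
The condition $\ell\ge\log2$ says that $L+\frac12$ is at least the half-life of the plant. For $B\in\mathcal B_L$ with $B_0>0$ and for $\lambda>0$, put
$$\mu=-\frac{aB_L}{B_0},\qquad d=\frac{1-a^2}{B(a)}-\lambda\mu^2 .$$

**Lemma 4.** Every stationary point $B$ of $\Phi_\lambda$ with $B_0>0$ satisfies
$$\lambda|U|^2-(1-a^2)=\lambda\,|UB-\mu q^{L+1}B^*|^2+d\,|B|^2.\tag{11}$$
Any $B\in\mathcal B_L$ with $B_0>0$ that satisfies (11) with $d\ge0$ is $\lambda$-certified, with $\Delta=d/|U|^2$.

*Proof.* Take $\bar B=B^*$, $M=\mu/U^*$ and $\Xi=W/B(a)$. Then (C1) holds and $\Delta=d/|U|^2$. Condition (C2) holds because
$$W-\Xi B=\frac{(1-a^2)\,q}{1-aq}\cdot\frac{B(a)-B(q)}{B(a)(q-a)} .$$
Here $Y=\mu q^{-L-1}B^2/U^*$, and (C3) multiplied by $|U|^2$ is exactly (11). This proves the second claim.

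For the first claim we must show that the real, even function
$$Z=\frac{\lambda-W}{|B|^2}-\lambda-\frac W{B(a)}+\lambda\frac{Y+Y^*}{|B|^2}$$
vanishes. Let $\Pi$ be a real polynomial of degree at most $L$. Differentiating (3) in the direction $\Pi$ shows that the first three terms of $Z$, multiplied by $\Pi/B$, have total mean zero. The last term also contributes zero, since
$$\frac{Y\Pi}{|B|^2B}=\frac{\mu q^{-L-1}\Pi}{U^*B^*},\qquad \frac{Y^*\Pi}{|B|^2B}=\frac{\mu q^{L+1}B^*\Pi}{UB^2}$$
contain only negative and only positive powers, respectively. Therefore
$$\int\frac{Z\,\operatorname{Re}(\Pi B^*)}{|B|^2}=0.\tag{12}$$

The function $|UB|^2Z$ is a cosine polynomial of degree at most $L+1$. Its coefficient of $q^{-L-1}$ is $\lambda aB_0B_L+\lambda\mu B_0^2=0$, so its degree is at most $L$.

The map $\Pi\mapsto\operatorname{Re}(\Pi B^*)$ is injective. Indeed, if $\operatorname{Re}(\Pi/B)=0$ on the circle, then $\Pi/B$ is an imaginary constant, and it is real at $q=0$. By dimension, the map is onto the cosine polynomials of degree at most $L$. Choose $\Pi$ with $\operatorname{Re}(\Pi B^*)=|UB|^2Z$. Then (12) reads $\int|U|^2Z^2=0$. ∎

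Optimality among all attacks thus follows from the sign of one number, $d$. The next lemma locates the points where that sign can change. Its proof is in the appendix.

**Lemma 5.** Suppose that $B\in\mathcal B_L$ with $B_0>0$ satisfies (11) with $\lambda>0$ and $d=0$. Then $\ell<\log2$ and $\lambda_*/\lambda>35/36$. If $L=1$, then also $a^5>(1-a)^2$.

**Theorem 2.** Consider a scalar plant satisfying Assumption 1, and let $L\ge1$.

(i) Suppose that $|A|^{L+1/2}\le1/2$, or that $L=1$ and $|A|^5\le(1-|A|)^2$. Then a linear attack attains $V_L(\epsilon)$ for every $\epsilon\ge0$.

(ii) In all cases, for every $\epsilon\ge0$, some $\epsilon$-stealthy affine attack has $J\ge\frac{35}{36}V_L(\epsilon)$.

*Proof.* Theorem 1 covers $\epsilon=0$. We follow the maximizers of $\Phi_\lambda$ as $\lambda$ decreases from infinity.

*Compactness.* Since $\int W=1$ and $W\le\lambda_*$, we have $J(B)\le(1+\sigma\sqrt{\lambda_*})^2$. By (5), for each $\lambda'>\lambda_*$ there is a constant $c'$ with $J\le2\lambda'\delta+c'$ on $\mathcal B_L$. If $\lambda>\lambda'$ and $\Phi_\lambda(B)\ge\Phi_\lambda(1)=4$, it follows that
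$$\delta(B)\le\frac{c'}{2(\lambda-\lambda')}.$$
So maximizers exist for all $\lambda>\lambda_*$, and they stay in a compact set while $\lambda$ is bounded away from $\lambda_*$. By continuity, limits of maximizers are maximizers. As $\lambda\to\infty$, all maximizers tend to $B=1$.

*Large $\lambda$.* Evaluating the Laurent polynomial identity (11) at $q=a$ gives
$$\lambda\mu B(a)^2=a^{L+1}\big(1+B(1/a)\big).$$
Hence $\mu=O(1/\lambda)$ and $d\to1-a^2>0$ along maximizers.

*Continuation.* Let $\lambda_1\ge\lambda_*$ be the least number such that, for every $\lambda>\lambda_1$, all maximizers have $d>0$. For $\lambda>\lambda_1$, Lemmas 3 and 4 show that the maximizer $B^\lambda$ is unique and attains $V_L(\delta(B^\lambda))$. Uniqueness and compactness make $B^\lambda$ continuous in $\lambda$. Adding the optimality inequalities for two values of $\lambda$ shows that $\delta(B^\lambda)$ is nonincreasing. Put
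$$\epsilon_1=\lim_{\lambda\downarrow\lambda_1}\delta(B^\lambda).$$
By the intermediate value theorem, a linear attack attains $V_L(\epsilon)$ for all $0<\epsilon<\epsilon_1$. If $\epsilon_1=\infty$, both claims follow.

Suppose $\epsilon_1<\infty$. As $\lambda\downarrow\lambda_1$, the $B^\lambda$ have a limit point $B\in\mathcal B_L$ with $\delta(B)=\epsilon_1$. It satisfies (11) at $\lambda_1$ with $d\ge0$.

We claim that $d=0$. If $d>0$, then (11) at $q=1$ gives $\lambda_1>\lambda_*$, and $B$ is the unique maximizer at $\lambda_1$. All maximizers for $\lambda$ near $\lambda_1$ are then near $B$ and have $d>0$. This contradicts the minimality of $\lambda_1$.

So Lemma 5 applies. Its conclusions contradict the hypothesis of (i), which proves (i). For (ii), let $\epsilon\ge\epsilon_1$. By (7),
$$V_L(\epsilon)\le J(B)+2\lambda_1(\epsilon-\epsilon_1).$$
By Lemma 2, an affine attack achieves $J(B)+2\lambda_*(\epsilon-\epsilon_1)$. The ratio of these two numbers is at least $\lambda_*/\lambda_1>35/36$. ∎

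**Remark 2.** For $L=1$, the condition in (i) holds whenever $|A|\le0.654$. The best linear attack is then the pair $(T^*,S^*)$ of Liu et al. (2020), and no rule based on $(\tilde z_{k-1},z_k)$ improves on it at any $\epsilon$.

**Corollary 1.** Under the hypothesis of Theorem 2(i), $V_L(\epsilon)<V_{L+1}(\epsilon)$ for every $\epsilon>0$. In particular, $V_L(\epsilon)$ is strictly smaller than every upper bound that is valid for attackers with unlimited memory.

*Proof.* A solution of (11) has $B_L\ne0$. Otherwise $\mu=0$, $d>0$, and $\lambda|U|^2-(1-a^2)=(\lambda|U|^2+d)|B|^2$. Comparing coefficients gives $B=1$ and $d=-(1-a^2)$, a contradiction.

The hypothesis implies $a^{L+3/2}\le1/2$. By the proof of Theorem 2, $V_{L+1}(\epsilon)$ is attained by the unique maximizer of some $\Phi_\lambda$ on $\mathcal B_{L+1}$. This maximizer has degree $L+1$ and rate $\epsilon$. The optimizer in $\mathcal B_L$ has the same rate and lower degree, so it has smaller $J$. ∎

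### 4.4 Failure of Linear Attacks on Slow Plants

**Theorem 3.** Consider a scalar plant satisfying Assumption 1.

(i) Let $\nu=2L+1$ and $\epsilon=\frac\nu2\log\cosh\frac2\nu$. Then
$$\frac{V_L(\epsilon)}{V_L^{\rm lin}(\epsilon)}\ge\frac{4+1.85/\ell}{(1+e)^2}.$$
The right side exceeds $1$ if $\ell\le0.18$, and it always exceeds $1/(8\ell)$.

(ii) If $L=1$ and $|A|>(1+2\sqrt7)/9=0.6990\ldots$, then $V_1^{\rm lin}(\epsilon)<V_1(\epsilon)$ for all sufficiently large $\epsilon$.

*Proof.* (i) Take $B$ with $\delta(B)\le\epsilon$. Put $\theta_0=\max(\log\sigma,0)$, $\theta_j=\operatorname{artanh}|\kappa_j|$ and $\Theta=\sum_{j=0}^L\theta_j$. By (5) and convexity,
$$2\epsilon\ge\log\cosh2\theta_0+2\sum_{j=1}^L\log\cosh\theta_j\ge\nu\log\cosh\frac{2\Theta}\nu .$$
Thus $\Theta\le1$. On the circle, (4) gives $|B^{(j)}|\ge e^{-\theta_j}|B^{(j-1)}|$. So $|H|\le e^\Theta\le e$ and $J(B)\le(1+e)^2$.

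On the other hand, Lemma 2 with $B=1$ gives $V_L(\epsilon)\ge4+2\lambda_*\epsilon$. Here $\lambda_*=\coth(\ell/\nu)>\nu/\ell$. The inequality $\log\cosh x\ge x^2/2-x^4/12$ and $\nu\ge3$ give $2\epsilon>1.85/\nu$.

(ii) Write $B=(1-Tq)/s$ with $s>0$. By (3),
$$\Phi_{\lambda_*}=1+\lambda_*+\frac{2s}{1-aT}-\frac{2as^2}{(1-a)(1-aT)(1+T)}+2\lambda_*\log s .$$
This function extends smoothly to $(T,s)\in(-1,1]\times(0,\infty)$, where its superlevel sets are compact. A maximizer with $T=1$ would satisfy $\partial_s\Phi_{\lambda_*}=0$ and $\partial_T\Phi_{\lambda_*}\ge0$, that is,
$$as^2-(1-a)s-(1-a^2)=0,\qquad s\le s_0:=\frac{4(1-a)}{3a-1}.$$
At $s_0$, the quadratic equals $-(1-a^2)(9a^2-2a-3)/(3a-1)^2<0$. Its positive root therefore exceeds $s_0$, a contradiction.

Hence the maximizers form a compact subset of $\mathcal B_1$, on which $\delta$ is bounded. Let $\epsilon$ exceed this bound. Every linear attack with $\delta(B)\le\epsilon$ then satisfies
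$$J(B)=\Phi_{\lambda_*}(B)+2\lambda_*\delta(B)<\max\Phi_{\lambda_*}+2\lambda_*\epsilon .$$
The value $V_1^{\rm lin}(\epsilon)$ is attained, by compactness. By Lemma 2, an affine attack achieves the right side. ∎

Since $\log2<4\times0.18$, the half-life condition of Theorem 2 cannot be relaxed by a factor of four.

## 5. Numerical Examples

The values below are evaluations of the formulas above.

The plant of Liu et al. (2020) has $A=0.4$, $C=1$, $Q=0.2$ and $R=0.5$. By Theorem 2, their optimal linear tradeoff for this plant is the exact limit for all window-1 attacks. For instance, $\lambda=10$ gives $T\approx0.0905$, $S\approx-1.113$ and $d\approx0.957>0$. This attack has $\epsilon\approx0.0175$, $J\approx4.654$ and $\eta\approx1.275$.

Now take $A=0.99$, $L=1$ and $\epsilon=\frac32\log\cosh\frac23\approx0.311$. Every $\epsilon$-stealthy linear attack has $J<13.9$. The attack $\tilde z_k=-z_k+\sqrt{2\epsilon\Sigma}$ is also $\epsilon$-stealthy and has $J>127$.

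## 6. Conclusion

For an attacker who remembers only the last $L$ transmissions, linear attacks are exactly optimal on stable vector plants at small $\epsilon$. On stable scalar plants they are optimal at every $\epsilon$ once $L+\frac12$ reaches the half-life. On slower scalar plants they can lose an unbounded factor, but an offset recovers at least $35/36$ of the optimum. We have not determined whether $35/36$ can be replaced by $1$. The exact boundary of linear optimality, and vector plants at large $\epsilon$, also remain open.

## Appendix

*Proof of Lemma 5.* Let $\Gamma=UB-\mu q^{L+1}B^*$. This is a real polynomial with $\Gamma(0)=B_0$, and (11) reads
$$\lambda|\Gamma|^2=\lambda|U|^2-(1-a^2).\tag{13}$$

**Step 1: algebraic relations.** Comparing the highest powers in (13) gives $\Gamma=B_0(1-pq)$ with $B_0^2p=a$. At $q=a$, (13) becomes
$$\lambda B_0^2(1-pa)(p-a)=a(1-a^2),$$
so $a<p<1/a$. The definition of $\Gamma$ at $q=1/a$ gives $\mu B(a)=B_0a^L(p-a)$. The condition $d=0$ says $1-a^2=\lambda\mu^2B(a)$. These relations together yield
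$$1-pa=\mu\sqrt p\,a^{L+1/2}.\tag{14}$$

Also $B_0(1-p)=\Gamma(1)=(1-a-\mu)B(1)$, and $B>0$ on $[-1,1]$. If $p\le1$, then (14) gives $\mu>1-a$, which contradicts this identity. Hence $p>1$, and the identity gives $\mu>1-a$. Since $B\in\mathcal B_L$, we have $|B_L|<B_0$ and so $\mu<a$.

Write $a=e^{-2\alpha}$, $p=e^{2\tau}$ and $\nu=2L+1\ge3$. Then $0<\tau<\alpha$ and $\ell=\nu\alpha$. At $q=1$, (13) gives
$$1-\frac{\lambda_*}\lambda=\frac{\sinh^2\tau}{\sinh^2\alpha}.\tag{15}$$

For $L=1$, put $T=\mu/a\in(0,1)$. Expanding $\Gamma$ gives $p-1=(1-T)(aT+a-1)$. Suppose $a^{5/2}\le1-a$. Then $a<2/3$, so $p-1<(1-T)/3$. But (14) gives
$$1-a-a(p-1)\le(1-a)T\sqrt p\le(1-a)\Big(T+\frac{p-1}2\Big).$$
This implies $p-1\ge(1-a)(1-T)>(1-T)/3$, a contradiction. The last claim of the lemma follows.

**Step 2: a phase relation.** On $q=e^{i\theta}$ with $0\le\theta\le\pi$, the modulus $|U|$ increases from $1-a$ to $1+a$. So $|U|=\mu$ at a unique angle $2\vartheta\in(0,\pi)$. Put $\zeta=UB/(\mu q^{L+1}B^*)$. Then
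$$B_0(pq-1)=\mu q^{L+1}B^*(1-\zeta)=-UB\,(1-\zeta^{-1}),$$
and $\zeta\ne1$ because $p>1$. Hence $1-\zeta$ has positive real part on $[0,2\vartheta]$, and $1-\zeta^{-1}$ has positive real part on $[2\vartheta,\pi]$.

The polynomials $B$ and $U$ have no zeros in the closed disc and are positive on $[-1,1]$. Their continuous arguments therefore vanish at both $\theta=0$ and $\theta=\pi$. The continuous argument of $pq-1$ runs from $0$ to $\pi$. Matching branches at these endpoints gives
$$\arg(pq-1)=\begin{cases}(L+1)\theta-\arg B+\operatorname{Arg}(1-\zeta),&\theta\le2\vartheta,\\ \pi+\arg U+\arg B+\operatorname{Arg}(1-\zeta^{-1}),&\theta\ge2\vartheta.\end{cases}$$
At $\theta=2\vartheta$ we have $\zeta^{-1}=\bar\zeta$. Adding the two expressions there,
$$2\arg(pq-1)=2(L+1)\vartheta+\pi+\arg U.$$

Define $\psi,\chi\in(0,\pi/2)$ by
$$\tan\psi=\frac{\tan\vartheta}{\tanh\alpha},\qquad\tan\chi=\frac{\tanh\tau}{\tan\vartheta}.$$
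At $q=e^{2i\vartheta}$ we have $U=2e^{-\alpha+i\vartheta}\sinh(\alpha-i\vartheta)$ and $pq-1=2e^{\tau+i\vartheta}\sinh(\tau+i\vartheta)$. Their arguments are $\vartheta-\psi$ and $\vartheta+\pi/2-\chi$. Thus
$$\nu\vartheta=\psi-2\chi.\tag{16}$$
Substituting $\mu=|U(e^{2i\vartheta})|$ into (14) gives
$$e^\ell=\frac{\sqrt{\sinh^2\alpha+\sin^2\vartheta}}{\sinh(\alpha-\tau)}=\frac{\cos\vartheta\,\cos\chi}{\cosh\tau\,\cos(\psi+\chi)}.\tag{17}$$
For the second equality, the numerator is $\sinh\alpha\cos\vartheta/\cos\psi$ and the denominator is $\sinh\alpha\cosh\tau\,(1-\tan\psi\tan\chi)$.

**Step 3: $\ell<\log2$.** If $\psi+\chi\le\pi/3$, this follows from (17). Otherwise (16) gives
$$0<\frac{\nu\vartheta}3<\min\Big\{\frac\psi3,\ \psi-\frac{2\pi}9\Big\}.$$
The function $h(x)=\operatorname{artanh}(\tan x\cot\psi)$ is increasing and convex on $[0,\psi)$, with $h(0)=0$ and $h(\vartheta)=\alpha$. Therefore $\ell=\nu h(\vartheta)\le3h(\nu\vartheta/3)$.

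For $\psi\ge\pi/3$, the product $\tan(\psi/3)\cot\psi$ is decreasing in $\psi$, since it equals $(1-3y)/(3-y)$ with $y=\tan^2(\psi/3)$. For $2\pi/9<\psi\le\pi/3$, the product $\tan(\psi-2\pi/9)\cot\psi$ is increasing, since its logarithmic derivative is $2/\sin(2\psi-4\pi/9)-2/\sin2\psi>0$. Both products are thus at most $\tan(\pi/9)/\sqrt3<0.211$. Hence
$$\ell<3\operatorname{artanh}0.211<0.65<\log2 .$$

**Step 4: $\lambda_*/\lambda>35/36$.** By (15), it suffices to rule out $\sinh\tau\ge\frac16\sinh\alpha$. Assume this inequality and put $x=\sin\vartheta/\sinh\alpha$. Since $\sinh(\alpha-\tau)\le\sinh\alpha-\sinh\tau$, equation (17) and Step 3 give
$$\tfrac65\sqrt{1+x^2}\le e^\ell<2.$$
So $x<4/3$. As $\vartheta/\alpha\ge x$,
$$\nu\vartheta=\frac{\ell\vartheta}\alpha\ge x\log\Big(\tfrac65\sqrt{1+x^2}\Big).\tag{18}$$
Next, $\tan\psi\tan\chi=\tanh\tau/\tanh\alpha\ge1/6$. By (16),
$$\nu\vartheta\le\Lambda(\tan\psi),\qquad\Lambda(y):=\arctan y-2\arctan\frac1{6y}.\tag{19}$$
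The derivative $\Lambda'(y)=1/(1+y^2)+12/(1+36y^2)$ is positive and decreasing, so $\Lambda$ is increasing and concave.

We now bound $\tan\psi=x\cosh\alpha/\cos\vartheta$. From $\alpha<\frac13\log2$ we get $\sinh\alpha<0.2332$ and $\cosh\alpha<1.027$. Hence $\sin\vartheta<0.311$, $\cos\vartheta>0.95$ and $\tan\psi<1.45$. Then (19) gives $3\vartheta\le\Lambda(1.45)<0.74$. This improves the bounds to $\cos\vartheta>0.969$ and $\tan\psi<1.06x$.

By (18) and (19), the convex function
$$F(y)=y\log\Big(\tfrac65\sqrt{1+y^2}\Big)-\Lambda(1.06y)$$
satisfies $F(x)\le0$. However, $F(0.9)=0.0151\ldots$ and $F'(0.9)=-0.0051\ldots$. Its tangent line at $0.9$ is therefore positive on $(0,4/3)$, and so is $F$. This contradiction completes the proof. ∎
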